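# Sharp Thresholds and Tight Bounds for the Smallest NTK Eigenvalue of Deep ReLU Networks with Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

One hidden layer with roughly $N$ neurons keeps the Neural Tangent Kernel (NTK) of a deep ReLU network on $N$ samples far from singular, provided that the earlier layers have width polynomial in $N$. We ask how narrow the other layers can be, and what their narrowness costs. Every architecture of fixed depth has a deterministic critical sample size. Above it, some sample is mapped to zero and the NTK is singular. Below it, we determine the smallest eigenvalue up to constants, for arbitrary weight variances. Under He's initialization its order is $n_k r^{-3/2}$. Here $n_k$ is the width of the wide layer, $r=1+\log N/\log(e+m/\log N)$, and $m$ is the smallest width before that layer. For a single bottleneck we also find the critical width with its exact constant. For centered data it is $\log_2N$ in the first layer, and the constant decays like the inverse square of the bottleneck's depth.

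## 1 Introduction

A ReLU network of depth $L\ge2$ and widths $n_0=d,n_1,\dots,n_L=1$ computes

$$f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^Tf_{L-1}(x).$$

Here $\sigma(t)=\max(t,0)$, and the matrices $W_l\in\mathbb R^{n_{l-1}\times n_l}$ have independent $\mathcal N(0,\beta_l^2)$ entries. Given samples $x_1,\dots,x_N$, let $J_l$ be the Jacobian of $(f_L(x_i))_{i\le N}$ with respect to $W_l$, computed with $\sigma'(0)=0$. The empirical NTK matrix (Jacot et al., 2018) is

$$\bar K=\sum_{l=1}^LJ_lJ_l^T .$$

Its smallest eigenvalue enters guarantees for optimization, memorization and generalization (Oymak & Soltanolkotabi, 2020; Montanari & Zhong, 2022).

Nguyen, Mondelli & Montúfar (2021) bound $\lambda_{\min}(\bar K)$ when one layer $k$, in any position, has $\tilde\Omega(N)$ neurons. Under He's initialization, $\beta_l^2=2/n_{l-1}$, they obtain the order $n_k$. Their discussion allows polylogarithmic widths elsewhere, but their failure probability is small only when

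$$m:=\min_{0\le l<k}n_l$$

is at least a power of $N$. Bombari et al. (2022) remove the wide layer for smooth activations, again with polynomial widths. Karhadkar et al. (2024) allow logarithmic widths in a pyramidal network whose first layer is wide, with upper and lower bounds that do not match up to constants. These results leave open at what width a bottleneck defeats the wide layer, and what happens on the way there.

One obstruction is visible at once. Call $x$ *dead* if $f_{L-1}(x)=0$. A dead sample gives a zero row in every $J_l$. A fixed nonzero input is dead with probability $1-\prod_{l=1}^{L-1}(1-2^{-n_l})$ (Lu et al., 2018). This formula does not answer the question, for two reasons. The deaths of different samples are strongly correlated. Also, surviving samples might have tiny or almost parallel features.

**Main contributions.** We work under the data assumptions of Nguyen et al. (2021), with $d\ge C_0\log N$ and fixed depth. To every architecture we attach a deterministic number $N_c$, the reciprocal of the median mass of its dead inputs. Put

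$$r=1+\frac{\log N}{\log(e+m/\log N)},\qquad \Lambda=\Big(\prod_{l=0}^{L-1}n_l\Big)\Big(\prod_{l=1}^L\beta_l^2\Big)\Big(\frac{r^{-1/2}}{\beta_k^{2}}+\frac{r^{-3/2}}{\beta_{k+1}^{2}}\Big).\tag{1}$$

If $k$ is the only wide layer, then for every fixed $\epsilon\in(0,1)$, with probability close to one,

$$\lambda_{\min}(\bar K)=\begin{cases}\Theta(\Lambda)&\text{if }N_c\ge N^{1+\epsilon},\\ 0&\text{if }N_c\le N^{1-\epsilon}.\end{cases}\tag{2}$$

This is proved in Theorems 3.1 and 4.1. It covers any number of bottlenecks, in any positions.

We then locate the threshold for a single bottleneck in layer $k_0$. Theorem 3.2 gives

$$\log N_c=(1+o(1))\,I(\rho_{k_0-1})\,n_{k_0},\qquad I(\rho)=-\mathbb E\log\Phi\Big(\sqrt{\tfrac{\rho}{1-\rho}}\,Z\Big).\tag{3}$$

Here $Z$ is standard normal, $\Phi$ is its distribution function, and $\rho_l$ is the infinite-width correlation of two samples in layer $l$. The single-input formula suggests $\log2$ in place of $I$. That value is wrong for every $k_0\ge2$.

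Two intermediate results need no assumption on the number of parameters:

- Below the threshold, every sample activates a constant fraction of every layer, and every two samples stay a constant angle apart. This holds with or without a wide layer.
- The squared smallest singular values of the feature matrix and the activation matrix of a wide layer lose exactly the factors $r^{3/2}$ and $r^{1/2}$, up to constants (Theorem 5.1).

## 2 Preliminaries

**Notations.** Let $\Sigma_l(x)=\operatorname{diag}\sigma'(W_l^Tf_{l-1}(x))$, and let $a_l(x)=\operatorname{tr}\Sigma_l(x)$ count the active neurons. Set $b_L=1$ and $b_l(x)=\Sigma_l(x)W_{l+1}b_{l+1}(x)$. The matrices $F_l$ and $B_l$ have rows $f_l(x_i)$ and $b_l(x_i)$, and $S_l=\sigma'(F_{l-1}W_l)$. With $\circ$ for the Hadamard product and $*$ for the row-wise Khatri–Rao product,

$$J_l=F_{l-1}*B_l,\qquad J_lJ_l^T=(F_{l-1}F_{l-1}^T)\circ(B_lB_l^T),\qquad B_l=S_l\circ(B_{l+1}W_{l+1}^T).\tag{4}$$

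We write $u_i^l=f_l(x_i)/\|f_l(x_i)\|$ and $D_l=\prod_{p=0}^ln_p$, and we put $D=D_{L-1}$. The identity matrix is $\mathbb I$.

**Hermite expansion.** For even $s\ge2$, the Hermite coefficients satisfy $\mu_s(\sigma)^2=((s-3)!!)^2/(2\pi s!)=\Theta(s^{-5/2})$ and $\mu_{s-1}(\sigma')^2=s\mu_s(\sigma)^2$. Hence, for $t\ge1$,

$$\sum_{s\ge t}\mu_s(\sigma)^2=\Theta(t^{-3/2}),\qquad\sum_{s\ge t}\mu_s(\sigma')^2=\Theta(t^{-1/2}).\tag{5}$$

**Weight and data distribution.** By homogeneity, the variances only multiply $J_l$ by $\prod_{p\ne l}\beta_p$, and they do not affect which inputs are dead. We therefore take all $\beta_l=1$, except in the statement of Theorem 4.1. The samples are i.i.d. from $P_X$ and independent of the weights. The following two assumptions hold throughout.

**Assumption 2.1 (Data scaling).** $\mathbb E\|x\|^2=\Theta(d)$ and $\mathbb E\|x-\mathbb Ex\|^2=\Omega(d)$.

**Assumption 2.2 (Lipschitz concentration).** There is $c_X>0$ such that $\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|>t)\le2e^{-c_Xt^2}$ for all $1$-Lipschitz $\varphi$ and all $t>0$.

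With the arc-cosine kernel $\kappa$ of Cho & Saul (2009), define

$$\rho_0=\frac{\|\mathbb Ex\|^2}{\mathbb E\|x\|^2},\qquad\rho_l=\kappa(\rho_{l-1}),\qquad\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}.$$

By Assumption 2.1, the numbers $\rho_0,\dots,\rho_{L-1}$ are bounded away from $1$.

**Constants.** The letters $c,C,\gamma$ denote positive constants. They may depend on $L$, on the constants in the assumptions, and on parameters declared fixed, but never on $N$ or the widths. The sufficiently large constant $C_0$ depends only on $L$ and the assumptions. We take $N$ sufficiently large, and "w.h.p." means with probability at least $1-N^{-c}$. Standard tools (T1)–(T7) are stated in Appendix A.

## 3 Critical Sample Size of an Architecture

Given the weights $W$, let $p_W=P_X(f_{L-1}(x)=0)$. Let $\bar p$ be the smallest median of $p_W$, and define

$$N_c=1/\bar p\in[1,\infty].$$

A set $G$ of sample indices is *$\gamma$-regular in layer $l$* if, for all distinct $i,j\in G$:

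- **(R1)** $n_l\ge\gamma\log N$, and $a_l(x_i)\ge\gamma n_l$ when $l\ge1$;
- **(R2)** $\gamma D_l\le\|f_l(x_i)\|^2\le D_l/\gamma$;
- **(R3)** $|\langle u_i^l,u_j^l\rangle|\le1-\gamma$.

Let $\mathcal R_N(\gamma)$ be the event that $[N]$ is $\gamma$-regular in all layers $0,\dots,L-1$.

**Theorem 3.1 (Sharp threshold).** Fix $\epsilon\in(0,1)$. Let $d\ge C_0\log N$, and let the hidden widths be arbitrary.

1. If $N_c\le N^{1-\epsilon}$, then w.h.p. some sample is dead, and hence $\lambda_{\min}(\bar K)=0$.
2. If $N_c\ge N^{1+\epsilon}$, then $\mathcal R_N(\gamma)$ holds w.h.p., for a constant $\gamma>0$.

Markov's inequality gives $\bar p\le2P_X(\{0\})+2\sum_{l=1}^{L-1}2^{-n_l}$, and concentration of $\|x\|$ gives $P_X(\{0\})\le N^{-3}$. So the second case applies whenever all hidden widths are at least $(1+2\epsilon)\log_2N$. The next result, proved in Appendix B.4, shows that much narrower layers can suffice.

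**Theorem 3.2 (Location of the threshold).** Fix $k_0\in[L-1]$. Take a sequence of architectures and data distributions with $n_{k_0}\to\infty$ and

$$n_l/n_{k_0}\to\infty\quad(0\le l<k_0),\qquad n_l\log2\ge I(\rho_{k_0-1})\,n_{k_0}\quad(k_0<l<L).$$

Then (3) holds.

The critical width of the bottleneck is therefore $(1+o(1))\log N/I(\rho_{k_0-1})$. We have $I(0)=\log2$, and $I$ is strictly increasing because $-\log\Phi$ is strictly convex. For centered data, the critical widths in layers $1,2,3$ are about $1.44\log N$, $1.19\log N$ and $1.01\log N$.

Gaussian tail asymptotics give $I(\rho)\sim1/(4(1-\rho))$ as $\rho\to1$. Also, $1-\rho_l\sim9\pi^2/(2l^2)$ (Hayou et al., 2019, Proposition 1). Thus the constant in front of $\log N$ satisfies

$$1/I(\rho_{k_0-1})\sim18\pi^2/k_0^2\qquad(k_0\to\infty).$$

### 3.1 Proof of Theorem 3.1

The key step shows that many nearly dead samples force one exactly dead sample.

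**Lemma 3.3.** Let $\rho\in[0,1)$ and $\alpha=\sqrt{\rho/(1-\rho)}$. There is $s=s(\rho)\in(0,1]$ with the following property. Let $u_1,\dots,u_M$ be unit vectors with pairwise inner products at most $\rho$. Let $w_1,\dots,w_n$ be independent standard Gaussian vectors, and put $a_i=\#\{j:\langle w_j,u_i\rangle>0\}$. Then, with $Z_j$ i.i.d. standard normal,

$$\mathbb P(\min_ia_i\ge1)\le\mathbb E\exp\Big(-M\prod_{j=1}^n\Phi(\alpha Z_j)\Big)\le2^nM^{-s}.\tag{6}$$

Moreover, for every integer $q\in[0,n]$ and every $T\ge1$,

$$\mathbb P\Big(\min_ia_i\ge1,\ \#\{i:a_i\le q\}\ge\tbinom nqT\Big)\le\tbinom nq2^qT^{-s}.\tag{7}$$

**Proof.** Apply Gordon's inequality (T2) to $Y_{ij}=\langle w_j,u_i\rangle$ and $X_{ij}=\sqrt{1-\rho}\,Z_{ij}-\sqrt\rho\,Z_j$, where all the $Z$'s are independent standard normals. It bounds the left side of (6) by $\mathbb E(1-\prod_j\Phi(\alpha Z_j))^M$, which gives the first inequality. Since $\Phi(t)\ge ce^{-t^2}$, we can choose $s\in(0,1]$ with $\mathbb E\,\Phi(\alpha Z)^{-s}\le2$. The second inequality then follows from $e^{-y}\le y^{-s}$.

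For $q=0$ the event in (7) is empty. For $q\ge1$ and $S\subseteq[n]$ of size $q$, let

$$A_S=\{i:\langle w_j,u_i\rangle\le0\text{ for all }j\notin S\}.$$

On the event in (7), some $A_S$ has at least $T$ elements, and each of them activates a neuron in $S$. The set $A_S$ is independent of $(w_j)_{j\in S}$. By (6), applied conditionally on $A_S$, this has probability at most $2^qT^{-s}$ for each $S$. Sum over $S$. $\square$

A sample that activates a constant fraction of a layer is very unlikely to collide with another sample.

**Lemma 3.4.** Fix $\theta\in(0,1)$. There is $\theta'\in(0,1)$ with the following property. Let $n\ge\theta\log N$, and let $u,v$ be unit vectors with $|\langle u,v\rangle|\le1-\theta$. Put $g=W^Tu$ and $h=W^Tv$, where $W$ is standard Gaussian with $n$ columns. With probability at least $1-N^{-5}$, either $h$ has fewer than $\theta n$ positive entries, or

$$\theta'n\le\operatorname{dist}(\sigma(h),\mathbb R\sigma(g))^2\le\|\sigma(h)\|^2\le n/\theta'.$$

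Applying both lemmas layer by layer to an enlarged sample gives the next statement.

**Lemma 3.5.** Fix $\epsilon\in(0,1)$ and let $d\ge\frac12C_0\log N$. For some constant $\gamma>0$,

$$\mathbb P\big(p_W\le N^{-1-\epsilon}\text{ and }\mathcal R_N(\gamma)\text{ fails}\big)\le N^{-c}.$$

Regular samples survive a small random perturbation of the weights. Together with reverse hypercontractivity, this makes the exponent of $p_W$ concentrate.

**Lemma 3.6.** Fix $0<\nu<\nu'\le2$ and let $d\ge C_0\log N$. Then

$$\mathbb P(p_W\le N^{-\nu'})\,\mathbb P(p_W\ge N^{-\nu})\le N^{-c}.$$

Lemmas 3.4–3.6 are proved in Appendix B. Suppose that $N_c\le N^{1-\epsilon}$. Then $\mathbb P(p_W\ge N^{-1+\epsilon})\ge1/2$, so Lemma 3.6 gives $p_W>N^{-1+\epsilon/2}$ w.h.p. For such weights, all samples survive with probability at most $\exp(-N^{\epsilon/2})$.

Suppose instead that $N_c\ge N^{1+\epsilon}$. Then $\mathbb P(p_W\le N^{-1-\epsilon})\ge1/2$, so Lemma 3.6 gives $p_W<N^{-1-\epsilon/2}$ w.h.p. Lemma 3.5, with $\epsilon/2$, completes the proof. $\square$

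## 4 NTK Matrix with a Wide Layer and Bottlenecks

We now find the order of the smallest eigenvalue below the threshold.

**Theorem 4.1 (Scaling of the NTK eigenvalue).** Fix $\epsilon,\eta\in(0,1)$ and $k\in[L-1]$. Let $\beta_1,\dots,\beta_L>0$ be arbitrary, and let $r,\Lambda$ be as in (1). Assume that, for a sufficiently large constant $C$,

$$d\ge C_0\log N,\qquad N_c\ge N^{1+\epsilon},\qquad n_k\ge Cr^{3/2}N\log^2N.\tag{8}$$

Then $\lambda_{\min}(\bar K)\ge c\Lambda$ w.h.p. Assume in addition that

$$n_{k-1}n_{k+1}+\sum_{l\in[L]\setminus\{k,k+1\}}n_{l-1}n_l\le N^{1-\eta}.\tag{9}$$

Then, for every $\delta\in(0,1)$, we have $\lambda_{\min}(\bar K)\le C\Lambda/\delta$ with probability at least $1-\delta-N^{-c}$.

Condition (9) is our meaning of "the only wide layer": the network with layer $k$ deleted has at most $N^{1-\eta}$ weights. Under (8), (9) and He's or LeCun's initialization, $\Lambda=\Theta(n_kr^{-3/2})$. This gives the following orders.

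| Smallest width $m$ before the wide layer | Order of $\lambda_{\min}(\bar K)/n_k$ |
|---|---|
| $N^{a}$, $a>0$ | $1$ |
| $\exp((\log N)^a)$, $0<a<1$ | $(\log N)^{-3(1-a)/2}$ |
| $(\log N)^a$, $a>1$ | $(\log\log N/\log N)^{3/2}$ |
| $\Theta(\log N)$ | $(\log N)^{-3/2}$ |

The first row is the regime of Nguyen et al. (2021). The other rows show that their order does not extend to any subpolynomial $m$. Widths after layer $k$ do not appear in $r$. Thus a bottleneck before the wide layer can cost an unbounded factor, while one after it costs only a constant as long as $N_c\ge N^{1+\epsilon}$.

The theorem also adds to the earlier result when $r=O(1)$. The bounds of Nguyen et al. match when $\beta_{k+1}$ has the order of $\min_l\beta_l$. The present bounds match for all variances.

### 4.1 Proof of Theorem 4.1

Let $D'=\prod_{l=k+1}^{L-1}n_l$, so that $D=D_kD'$. Denote the rows of $W_{k+1}$ by $v_j$. The two lemmas below are proved in Appendix C. The first uses the sign symmetrization of Hanin & Nica (2020).

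**Lemma 4.2.** Fix $x$ and $W_1,\dots,W_k$, and write $b=b_{k+1}(x)$. If $a_l(x)=0$ for some $k<l<L$, then $b=0$. Conditionally on any positive values of these counts:

- $\|b\|^2$ is distributed as a product of independent variables $\chi^2_{a_l(x)}$, $k<l<L$;
- $W_{k+1}b/\|b\|$ is standard Gaussian and independent of $\|b\|$.

In particular,

$$\mathbb E\big[\langle v_j,b_{k+1}(x_i)\rangle^2\,\big|\,x_1,\dots,x_N,W_1,\dots,W_k\big]\le D'.\tag{10}$$

By Theorem 3.1, $\mathcal R_N(\gamma)$ holds w.h.p. Suppose that $\gamma n_l\le a\le n_l$ and $n_l\ge\gamma\log N$. Then (T1) gives $\chi_a^2\in[cn_l,Cn_l]$ with probability at least $1-N^{-2}$. By Lemma 4.2 and a union bound, w.h.p.

$$cD'\le\|b_{k+1}(x_i)\|^2\le CD'\qquad\text{for all }i\in[N].\tag{11}$$

**Lemma 4.3.** Under (8), w.h.p. $B_kB_k^T\succeq cr^{-1/2}n_kD'\,\mathbb I$.

*Lower bound.* Apply Schur's inequality (T6) to (4). Theorem 5.1 below and (11) give $J_{k+1}J_{k+1}^T\succeq cDr^{-3/2}\mathbb I$. Lemma 4.3 and (R2) give $J_kJ_k^T\succeq cDr^{-1/2}\mathbb I$. Restoring the variances and adding yields $\lambda_{\min}(\bar K)\ge c\Lambda$.

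*Upper bound.* Take $E_F,E_S$ from Lemma 5.4 below. Set

$$E_{k+1}=E_F*B_{k+1},\qquad E_k=F_{k-1}*\big(E_S\circ(B_{k+1}W_{k+1}^T)\big),$$

and $E_l=0$ for all other $l$. Rank is submultiplicative under both $*$ and $\circ$. By (4) and (9), w.h.p.

$$\sum_{l=1}^L\operatorname{rank}(J_l-E_l)\le N^{1-\eta}+N^{\eta/2}n_{k+1}+N^{\eta/2}n_{k-1}n_{k+1}\le N/2.$$

When (R2) and (11) hold,

$$\|E_{k+1}\|_F^2\le CD'\|E_F\|_F^2,\qquad\|E_k\|_F^2\le CD_{k-1}\|E_S\circ(B_{k+1}W_{k+1}^T)\|_F^2.$$

By Lemma 5.4 and (10), the right sides have expectations at most $CNDr^{-3/2}$ and $CNDr^{-1/2}$. Use Markov's inequality on each of them. Then restore the variances and apply (T7) to $[J_1,\dots,J_L]$ and $[E_1,\dots,E_L]$. $\square$

## 5 Smallest Singular Values of Feature and Activation Matrices

The two powers of $r$ in (1) come from the matrices $F_k$ and $S_k$.

**Theorem 5.1 (Feature and activation matrices).** Fix $\epsilon\in(0,1)$ and assume (8). For every $\delta\in(0,1)$, with probability at least $1-\delta-N^{-c}$,

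$$c\le\frac{\lambda_{\min}(F_kF_k^T)}{D_k\,r^{-3/2}}\le\frac C\delta,\qquad c\le\frac{\lambda_{\min}(S_kS_k^T)}{n_k\,r^{-1/2}}\le\frac C\delta.$$

The lower bounds hold w.h.p.

**Proof of Theorem 5.1.** The following lemmas assume (8) and are proved in Appendix D. The lower bound follows the route of Oymak & Soltanolkotabi (2020) and Nguyen et al. (2021), through Hadamard powers and the matrix Chernoff inequality. Two changes are needed when $r$ grows. Discarding the mean of the features would lose a factor exponential in $r$, so we keep it. We also sum over all high Hermite degrees instead of using one.

**Lemma 5.2.** Let $\Gamma_{ij}=\langle u_i^{k-1},u_j^{k-1}\rangle$. W.h.p., $\Gamma^{\circ s}\succeq\frac14\mathbb I$ for all integers $s\ge Cr$.

For $H\subseteq[n_k]$, let $F_H$ and $S_H$ consist of the columns of $F_k$ and $S_k$ indexed by $H$. The third inequality below is needed only for Lemma 4.3.

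**Lemma 5.3.** There is a set $H$, determined by the data and $W_1,\dots,W_k$, such that w.h.p.

$$F_kF_k^T\succeq cD_kr^{-3/2}\mathbb I,\qquad S_HS_H^T\succeq cn_kr^{-1/2}\mathbb I,\qquad F_HF_H^T\preceq\tfrac45F_kF_k^T.$$

For the upper bound, we approximate both matrices by polynomials in the features of the narrowest earlier layer.

**Lemma 5.4.** Fix $\eta\in(0,1)$. There are matrices $E_F,E_S$, determined by the data and $W_1,\dots,W_k$, such that w.h.p. both $F_k-E_F$ and $S_k-E_S$ have rank at most $N^{\eta/2}$, and

$$\mathbb E\|E_F\|_F^2\le CND_kr^{-3/2},\qquad\mathbb E\|E_S\|_F^2\le CNn_kr^{-1/2}.$$

Lemma 5.3 contains the lower bounds. The upper bounds follow from Lemma 5.4, Markov's inequality and (T7). $\square$

## 6 Further Related Work

Panigrahi et al. (2020) use Hermite degrees of order $\log N$ to bound shallow kernels on separated data. Song (2026) finds a factor $1/\sqrt{\log N}$ in the worst case for the infinite-width ReLU derivative kernel. Polynomial approximation of such kernels is central in Ghorbani et al. (2021), and Bietti & Bach (2021) derive their spectra from the singularity on the diagonal. Lemma 5.4 carries these two ideas through layers of finite width. Infinitely wide networks with a fixed bottleneck are studied by Agrawal et al. (2020) and Littwin et al. (2021).

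Rister & Rubin (2020) bound the probability that a network kills *all* its inputs, whereas the NTK is singular as soon as one sample dies. Matzberger & Prochno (2026) use a small-ball argument to show that a compressive ReLU layer separates distant inputs, in the setting of input recovery.

Finding a dead sample is a perceptron problem whose candidate solutions are the sample features. The principle behind (7) is that a large solution set survives a few more random constraints. For the Ising perceptron it goes back to Talagrand (1999), and it underlies the sharp thresholds of Xu (2021) and Nakajima & Sun (2023). Here the candidate set is produced by the earlier layers, and its separation has to be recovered at every layer.

## 7 Conclusions and Open Problems

With one wide layer, narrowing the earlier layers lowers the smallest NTK eigenvalue by at most a factor of order $(\log N)^{3/2}$, until samples begin to die. The transition to a singular kernel is sharp on the scale of $\log N$.

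Three questions remain open. We do not describe the window $N=N_c^{1+o(1)}$. When several bottlenecks compete, we prove that the threshold is sharp but have no closed formula for it. Finally, the constants in Theorems 3.1, 4.1 and 5.1 are not uniform in the depth.

## References

- Agrawal, D., Papamarkou, T., Hinkle, J. (2020). Wide neural networks with bottlenecks are deep Gaussian processes. arXiv:2001.00921.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Bombari, S., Amani, M. H., Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. Math. Z. 180.
- Cho, Y., Saul, L. (2009). Kernel methods for deep learning. NeurIPS.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. Ann. Statist. 49.
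- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. Israel J. Math. 50.
- Hanin, B., Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376.
- Hayou, S., Doucet, A., Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. ICML.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Karhadkar, K., Murray, M., Montúfar, G. (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
- Littwin, E., et al. (2021). Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.
- Lu, L., Su, Y., Karniadakis, G. E. (2018). Collapse of deep and narrow neural nets. arXiv:1808.04947.
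- Matzberger, S., Prochno, J. (2026). The information cost of depth in random ReLU networks. arXiv:2612.30696.
- Montanari, A., Zhong, Y. (2022). The interpolation phase transition in neural networks. Ann. Statist. 50.
- Nakajima, S., Sun, N. (2023). Sharp threshold sequence and universality for Ising perceptron models. SODA.
- Nguyen, Q., Mondelli, M., Montúfar, G. (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML; corrected version arXiv:2012.11654.
- Oymak, S., Soltanolkotabi, M. (2020). Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory 1.
- Panigrahi, A., Shetty, A., Goyal, N. (2020). Effect of activation functions on the training of overparametrized neural nets. ICLR.
- Rister, B., Rubin, D. L. (2020). Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192.
- Song, Z. (2026). Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint.
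- Talagrand, M. (1999). Intersecting random half cubes. Random Structures Algorithms 15.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12.
- Xu, C. (2021). Sharp threshold for the Ising perceptron model. Ann. Probab. 49.

## A Standard Tools and Useful Estimates

**(T1)** For $t>0$, $\mathbb P(\chi_n^2\le tn)\le(et)^{n/2}$ and $\mathbb P(\chi_n^2\ge tn)\le2^{n/2}e^{-tn/4}$.

**(T2)** (Gordon, 1985, Theorem 1.1.) Let $(X_{ij})$ and $(Y_{ij})$ be centered Gaussian arrays with $\mathbb EX_{ij}^2=\mathbb EY_{ij}^2$. Suppose that $\mathbb EX_{ij}X_{ij'}\le\mathbb EY_{ij}Y_{ij'}$, and that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ whenever $i\ne i'$. Then

$$\mathbb P(\min_i\max_jY_{ij}\ge0)\le\mathbb P(\min_i\max_jX_{ij}\ge0).$$

**(T3)** (Reverse hypercontractivity; Borell, 1982.) Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $(1-t)\mathbb I$, where $0<t<1$. For measurable sets $A,B$,

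$$\mathbb P(W\in A,\,W'\in B)\ge\big(\mathbb P(W\in A)\,\mathbb P(W\in B)\big)^{1/t}.$$

**(T4)** Let $y_j\in\mathbb R^N$ be independent, with $\|y_j\|^2\le R$ and $A=\sum_j\mathbb Ey_jy_j^T\succeq\lambda\mathbb I$. Then $\frac12A\preceq\sum_jy_jy_j^T\preceq2A$ with probability at least $1-2Ne^{-\lambda/(8R)}$. This is Theorem 1.1 of Tropp (2012), applied to $A^{-1/2}y_j$.

**(T5)** Put $\tau=4\sqrt{\log N}$. Let $U$ have $N$ rows of norm at most one, let $w$ be standard Gaussian, and let $\chi(w)=\mathbf 1\{\|Uw\|_\infty\le\tau\}$. Then $\mathbb P(\chi=0)\le2N^{-7}$. Each $y\in\{Uw,\sigma(Uw),\sigma'(Uw)\}$ has $\mathbb E\|y\|^4\le3N^2$. By Cauchy–Schwarz, $\mathbb E\chi yy^T\succeq\mathbb Eyy^T-N^{-2}\mathbb I$.

**(T6)** For positive semidefinite $A,B$, $\lambda_{\min}(A\circ B)\ge\lambda_{\min}(A)\min_iB_{ii}$.

**(T7)** If $A,E$ have $N$ rows and $\operatorname{rank}(A-E)\le N/2$, then $\lambda_{\min}(AA^T)\le2\|E\|_F^2/N$. To see this, average $\|A^Ty\|^2=\|E^Ty\|^2$ over an orthonormal basis of $\ker(A-E)^T$.

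**Lemma A.1.** Take $M$ samples, with $M$ large, and a layer $0\le l<L$. Suppose that $\underline n=\min_{0\le p\le l}n_p\ge C_1\log M$, where $C_1$ is sufficiently large in terms of $L$ and the assumptions. With probability at least $1-1/M$, for all $i\ne j$, we have $\|x_i\|^2=\Theta(d)$, $f_l(x_i)\ne0$ and

$$|\langle u_i^l,u_j^l\rangle-\rho_l|\le C_1\sqrt{\log M/\underline n}.$$

**Proof.** Each estimate below fails with probability at most $M^{-4}$. Assumption 2.2 gives $\operatorname{Var}\|x\|\le C$ and $\big|\|x_i\|-\mathbb E\|x\|\big|\le C\sqrt{\log M}$. Hence $\|x_i\|^2=\mathbb E\|x\|^2+O(\sqrt{d\log M})$. Applying the assumption first in $x_i$ and then in $x_j$ gives

$$\langle x_i,x_j\rangle=\langle\mathbb Ex,x_j\rangle+O(\sqrt{d\log M})=\|\mathbb Ex\|^2+O(\sqrt{d\log M}).$$

This settles layer $0$. For unit vectors $u,v$, possibly equal, Bernstein's inequality gives

$$\tfrac2{n_p}\langle\sigma(W_p^Tu),\sigma(W_p^Tv)\rangle=\kappa(\langle u,v\rangle)+O\big(\sqrt{\log M/n_p}\big).$$

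Since $\kappa(1)=1$ and $0\le\kappa'\le1$, each layer adds $O(\sqrt{\log M/\underline n})$ to the error in the correlations. Take a union bound over pairs and layers. $\square$

**Lemma A.2.** Let $\rho\in[0,1]$ and $\zeta\ge1/M$. Let $u_1,\dots,u_M$ be unit vectors with $|\langle u_i,u_j\rangle-\rho|\le\zeta$ for $i\ne j$. There is a vector $\bar e$, of norm zero or one, such that $t_i=\langle u_i,\bar e\rangle$ satisfies $t_i\ge0$ and $|t_it_j-\rho|\le14\zeta$ for all $i,j$, including $i=j$.

**Proof.** If $\rho\le4\zeta$, take $\bar e=0$. Otherwise let $\bar u=M^{-1}\sum_iu_i$. All the numbers $\langle u_i,\bar u\rangle$ and $\|\bar u\|^2$ lie within $2\zeta$ of $\rho$. With $\bar e=\bar u/\|\bar u\|$ we obtain

$$\rho-6\zeta\le\frac{(\rho-2\zeta)^2}{\rho+2\zeta}\le t_it_j\le\frac{(\rho+2\zeta)^2}{\rho-2\zeta}\le\rho+14\zeta.\qquad\square$$

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.4

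By (T1), $\|h\|^2\le n/\theta'$ with probability at least $1-N^{-6}$ if $\theta'$ is small.

Let $q=\lceil\theta n\rceil$, so that $q-1\ge\theta n/2$. Conditionally on $g$, the vector $h$ is Gaussian with covariance $(1-\langle u,v\rangle^2)\mathbb I\succeq\theta\mathbb I$. Fix $S\subseteq[n]$ of size $q$, and project $h_S$ onto a $(q-1)$-dimensional subspace orthogonal to $\sigma(g)_S$. A ball has the largest Gaussian measure when it is centered at the mean. So (T1) gives, for small $\theta'$,

$$\mathbb P\big(\operatorname{dist}(h_S,\mathbb R\sigma(g)_S)^2<\theta'n\big)\le\mathbb P(\chi^2_{q-1}\le\theta'n/\theta)\le(2e\theta'/\theta^2)^{\theta n/4}.$$

For $\theta'$ small enough, the sum over the at most $2^n$ sets $S$ is at most $e^{-6n/\theta}\le N^{-6}$.

If $h$ has at least $\theta n$ positive entries, choose $S$ among them. Then $\sigma(h)_S=h_S$, and restricting to $S$ can only decrease the distance. $\square$

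### B.2 Proof of Lemma 3.5

Extend the sample to $M=\lceil N^{1+\epsilon/2}\rceil\le N^2$ i.i.d. points. Regularity is still defined with $\log N$ in (R1). Let $\mathcal A_l$ be the event that $f_l(x_i)\ne0$ for all $i\in[M]$.

We choose constants $\delta_l,\gamma_l>0$ inductively, and set

$$G_0=[M],\qquad G_l=\{i\in G_{l-1}:a_l(x_i)>\delta_ln_l\}.$$

Let $\mathcal H_l$ be the event that $M-|G_l|\le lN^{\epsilon/4}$ and $G_l$ is $\gamma_l$-regular in layers $0,\dots,l$. We claim that

$$\mathbb P(\mathcal A_l\setminus\mathcal H_l)\le N^{-c}.\tag{12}$$

For $l=0$ this follows from Lemma A.1, because $C_0$ is large and $\rho_0$ is bounded away from $1$.

Let $l\ge1$. Since $\mathcal A_l\subseteq\mathcal A_{l-1}$, it suffices to work conditionally on data and weights $W_1,\dots,W_{l-1}$ for which $\mathcal H_{l-1}$ holds. Then $|G_{l-1}|\ge N$. We apply Lemma 3.3 to the vectors $u_i^{l-1}$, $i\in G_{l-1}$, with $s=s(1-\gamma_{l-1})$. Choose $\delta_l\le1/4$ such that

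$$24\,\delta_l\log(2e/\delta_l)\le s\epsilon/16.$$

There are three cases.

*Case 1: $n_l\le\frac s2\log N$.* By (6), the event $\mathcal A_l$ has probability at most $2^{n_l}N^{-s}\le N^{-s/2}$. This already gives (12).

*Case 2: $\frac s2\log N<n_l\le24\log N$.* Take $q=\lfloor\delta_ln_l\rfloor$ and $T=N^{\epsilon/8}$. Then $\binom{n_l}q2^q\le(2e/\delta_l)^{\delta_ln_l}\le N^{s\epsilon/16}$. By (7),

$$\mathbb P\big(\mathcal A_l\text{ and }|G_{l-1}\setminus G_l|\ge N^{\epsilon/4}\big)\le N^{-s\epsilon/16}.$$

*Case 3: $n_l>24\log N$.* For $i\in G_{l-1}$, Hoeffding's inequality gives $\mathbb P(a_l(x_i)\le n_l/4)\le e^{-n_l/8}\le N^{-3}$. So $G_l=G_{l-1}$ with probability at least $1-1/N$.

In Cases 2 and 3, apply Lemma 3.4 with $\theta=\min\{s/2,\delta_l,\gamma_{l-1}\}$ to the at most $N^4$ ordered pairs in $G_{l-1}$. With probability at least $1-1/N$, all distinct $i,j\in G_l$ satisfy

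$$\theta'n_l\le\frac{\|f_l(x_i)\|^2}{\|f_{l-1}(x_i)\|^2}\le\frac{n_l}{\theta'},\qquad1-\langle u_i^l,u_j^l\rangle^2\ge\theta'^2.$$

This proves (12) with $\gamma_l=\theta\theta'^2/2$. None of the constants depends on which case occurs.

We now return to the first $N$ samples. If $p_W\le N^{-1-\epsilon}$, then $\mathcal A_{L-1}$ fails with conditional probability at most $Mp_W\le2N^{-\epsilon/2}$. The samples are exchangeable and $G_{L-1}$ is defined symmetrically. Hence, for each $i$,

$$\mathbb P\big(i\notin G_{L-1},\ M-|G_{L-1}|\le LN^{\epsilon/4}\big)\le LN^{\epsilon/4}/M.$$

Summing over $i\le N$ gives $\mathbb P(\mathcal H_{L-1},\,[N]\not\subseteq G_{L-1})\le LN^{-\epsilon/4}$. Together with (12), this proves the lemma with $\gamma=\gamma_{L-1}$. $\square$

### B.3 Proof of Lemma 3.6

Let $N'=\lceil N^{(\nu+\nu')/2}\rceil\le N^2$. Lemma 3.5, applied to $N'$ samples with a sufficiently small $\epsilon$, gives

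$$\mathbb P(p_W\le N^{-\nu'})\le N^{-c}+\mathbb P(\mathcal R_{N'}(\gamma)).$$

If $n_l<\gamma\log N'$ for some $l<L$, the last term vanishes and we are done. So assume that all these widths are at least $c\log N$. Define two sets of weights,

$$A=\big\{W:P_X(\|f_{L-1}(x)\|^2<\gamma D)\le\tfrac12N^{-\nu}\big\},\qquad B=\{W:p_W\ge N^{-\nu}\}.$$

By (R2), $\mathbb P(\mathcal R_{N'}(\gamma))\le\mathbb P(A)+\exp(-N'N^{-\nu}/2)$. It therefore suffices to prove $\mathbb P(A)\mathbb P(B)\le N^{-c}$.

Couple two weight vectors $W,W'$ as in (T3), and draw $x\sim P_X$ independently. Let $z_l$ and $z_l'$ be the values of $f_l(x)/\sqrt{D_l}$ under $W$ and $W'$. Given $x$ and the earlier layers, $W_l^Tz_{l-1}-W_l'^Tz_{l-1}'$ has i.i.d. centered Gaussian entries of variance

$$V_l=(1-t)\|z_{l-1}-z_{l-1}'\|^2+t\big(\|z_{l-1}\|^2+\|z_{l-1}'\|^2\big).$$

Recall that $\sigma$ is $1$-Lipschitz. By (T1) and Assumption 2.2, there is a constant $K$, independent of $t$, such that the following hold for all $l$ with probability at least $1-N^{-3}$:

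$$\|z_0\|^2\le K,\quad\|z_l\|^2\le K\|z_{l-1}\|^2,\quad\|z_l'\|^2\le K\|z_{l-1}'\|^2,\quad\|z_l-z_l'\|^2\le KV_l.$$

Since $z_0=z_0'$, induction gives $\|z_l-z_l'\|^2\le2ltK^{l+1}$ on this event. Fix $t\in(0,1)$ with $2LtK^L<\gamma$.

If $W\in A$ and $W'\in B$, the inputs with $z_{L-1}'=0$ and $\|z_{L-1}\|^2\ge\gamma$ have mass at least $\frac12N^{-\nu}\ge\frac12N^{-2}$. The event above fails for each such input. By Fubini's theorem, $\mathbb P(W\in A,\,W'\in B)\le2/N$. Now (T3) gives $\mathbb P(A)\mathbb P(B)\le(2/N)^t$. $\square$

### B.4 Proof of Theorem 3.2

Write $n=n_{k_0}$. By passing to subsequences, we may assume that $\rho_{k_0-1}\to\rho<1$. The function $I$ is continuous on $[0,1)$. Fix $\epsilon\in(0,\log2)$ and let $M_\pm=\lceil e^{(I(\rho)\pm\epsilon)n}\rceil$. For either sample size, Lemma A.1 shows that all pairwise correlations in layer $k_0-1$ are $\rho+o(1)$, uniformly, with probability tending to one. Condition on such features.

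*Upper bound.* Choose $\rho'\in(\rho,1)$ with $I(\rho')<I(\rho)+\epsilon/2$, and apply the first inequality of (6) with $\rho'$. By the law of large numbers, the product there equals $e^{-(I(\rho')+o(1))n}$ in probability. So the probability that all $M_+$ samples survive tends to zero. Unconditionally, this probability is

$$\mathbb E(1-p_W)^{M_+}\ge\tfrac12(1-M_+\bar p).$$

Hence $N_c\le2M_+$ eventually.

*Lower bound.* Take $M_-$ samples and apply Lemma A.2 to their directions in layer $k_0-1$. Then $\alpha_i=t_i/\sqrt{1-t_i^2}$ tends to $\alpha=\sqrt{\rho/(1-\rho)}$, uniformly in $i$. Let $w_j$ be the columns of $W_{k_0}$, and put $Z_j=-\langle w_j,\bar e\rangle$. If $\bar e=0$, let the $Z_j$ instead be auxiliary independent standard normals.

Given $(Z_j)$, sample $i$ dies in layer $k_0$ with probability $\prod_j\Phi(\alpha_iZ_j)$. Since $0\le(\log\Phi)'(y)\le1+|y|$,

$$\max_i\Big|\sum_{j=1}^n\big(\log\Phi(\alpha_iZ_j)-\log\Phi(\alpha Z_j)\big)\Big|\le o(1)\sum_{j=1}^n(1+Z_j^2).$$

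By the law of large numbers, all these death probabilities are at most $e^{-(I(\rho)-\epsilon/2)n}$ with probability tending to one. A union bound then shows that all samples survive layer $k_0$ with probability tending to one.

The later layers kill some sample with probability at most $M_-\sum_{k_0<l<L}2^{-n_l}\to0$. Thus $\mathbb E(1-p_W)^{M_-}\to1$. This expectation is at most $\frac12+\frac12e^{-M_-\bar p}$, so $N_c\ge M_-$ eventually. Let $\epsilon\to0$. $\square$

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4.2

The first assertion follows from the recursion for $b_l$. For $k<l<L$, let $T_l$ be independent diagonal matrices of uniform signs, and set $T_k=\mathbb I$ and $T_L=1$. Represent the later weights as $W_l=T_{l-1}\tilde W_lT_l$, with independent standard Gaussian $\tilde W_l$. This does not change their joint law.

If $f_{l-1}(x)\ne0$, the vector $\tilde W_l^TT_{l-1}f_{l-1}(x)$ almost surely has no zero entry. In that case, given all the $\tilde W$'s and the earlier signs, $T_l$ makes $\Sigma_l(x)$ uniform over its $2^{n_l}$ values. So the conditional probability of a given sequence of nonzero patterns does not depend on the $\tilde W$'s. Conditioning on such a sequence therefore leaves their law unchanged.

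The vectors $\tilde b_l=T_lb_l(x)$ satisfy

$$\tilde b_L=1,\qquad\tilde b_l=\Sigma_l(x)\tilde W_{l+1}\tilde b_{l+1},\qquad W_{k+1}b=\tilde W_{k+1}\tilde b_{k+1}.$$

Revealing $\tilde W_L,\dots,\tilde W_{k+1}$ in this order gives both distributional claims. $\square$

### C.2 Proof of Lemma 4.3

The difficulty is that $B_{k+1}$ depends on $W_{k+1}$. We extract a part of $W_{k+1}$ that is independent of the forward pass.

Condition on data and weights $W_1,\dots,W_k$ satisfying Lemma 5.3. Let $w$ be a column of $W_{k+1}$. For $y\in\mathbb R^N$ and $z\in\mathbb R^H$,

$$\operatorname{Var}(y^TF_kw+z^Tw_H)\ge\tfrac54\|F_H^Ty\|^2+2\langle F_H^Ty,z\rangle+\|z\|^2\ge\tfrac15\|z\|^2.$$

So the covariance of the Gaussian vector $(F_kw,w_H)$ dominates $0\oplus\frac15\mathbb I$. On an enlarged probability space, we can therefore write

$$v_j=v_j'+\xi_j/\sqrt5\qquad(j\in H),$$

where the $\xi_j$ are i.i.d. standard Gaussian vectors independent of

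$$\mathcal F=\big(F_kW_{k+1},\ (v_j')_{j\in H},\ W_{k+2},\dots,W_L\big).$$

The matrix $B_{k+1}$ is a function of $\mathcal F$. Let $\hat B$ be obtained by normalizing its nonzero rows. With $\tau$ from (T5), set

$$H_0=\{j\in H:\|\hat Bv_j'\|_\infty\le2\tau\}.$$

Each of $\|\hat Bv_j\|_\infty$ and $\|\hat B\xi_j\|_\infty$ exceeds $\tau$ with probability at most $2N^{-7}$. For the first, use Lemma 4.2 and a union bound over the samples. For the second, use (T5). By Markov's inequality, $|H\setminus H_0|\le n_kN^{-2}$ w.h.p. Every column $s_j$ of $S_k$ has $\|s_j\|^2\le N$, so w.h.p.

$$S_{H_0}S_{H_0}^T\succeq cn_kr^{-1/2}\mathbb I.$$

Condition on a value of $\mathcal F$ for which this inequality and (11) hold. For $j\in H_0$, define

$$y_j=\mathbf 1\{\|\hat B\xi_j\|_\infty\le\tau\}\;s_j\circ(\hat Bv_j).$$

These vectors are independent, and $\|y_j\|^2\le9N\tau^2$. The indicator is even in $\xi_j$, so the cross terms between $v_j'$ and $\xi_j$ have mean zero. Dropping the positive semidefinite term in $v_j'$ and using (T5) and (T6), we get

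$$\sum_{j\in H_0}\mathbb Ey_jy_j^T\succeq\tfrac15\Big((S_{H_0}S_{H_0}^T)\circ(\hat B\hat B^T)-n_kN^{-2}\mathbb I\Big)\succeq cn_kr^{-1/2}\mathbb I.$$

By (T4) and (8), $\sum_jy_jy_j^T\succeq cn_kr^{-1/2}\mathbb I$ w.h.p. Column $j$ of $B_k$ equals $\operatorname{diag}(\|b_{k+1}(x_i)\|)\,(s_j\circ\hat Bv_j)$, so (11) finishes the proof. $\square$

## D Missing Proofs from Section 5

By Theorem 3.1, each of (R1)–(R3) holds w.h.p. Their instances in layer $l$ depend only on the data and $W_1,\dots,W_l$. Conditioning on them leaves the later weights Gaussian. Write $y=m/\log N$, and note that $y\ge\gamma$ by (R1).

### D.1 Proof of Lemma 5.2

Let $C_2$ be a large constant. If $y\le C_2$, then $r\ge c\log N$. By (R3) and Gershgorin's theorem, $\Gamma^{\circ s}\succeq\frac12\mathbb I$ for all $s\ge\gamma^{-1}\log(2N)$, which suffices.

Now let $y>C_2$. Apply Lemmas A.1 and A.2 in layer $k-1$, with $\zeta=\max\{C_1y^{-1/2},1/N\}$. W.h.p. we obtain $\Gamma=tt^T+V$, where $V$ is the Gram matrix of the vectors $u_i^{k-1}-t_i\bar e$. If $C_2$ and $N$ are large, then $V_{ii}=1-t_i^2\ge c$, and for $i\ne j$,

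$$\frac{|V_{ij}|}{\sqrt{V_{ii}V_{jj}}}\le C\zeta\le\max\{(e+y)^{-1/4},N^{-1/2}\}.$$

For $p\ge p_0=\lceil8r\rceil$, the $p$-th power of the right side is at most $N^{-2}$. Gershgorin's theorem gives $V^{\circ p}\succeq\frac12\operatorname{diag}(V_{ii}^p)$ for these $p$. All lower powers are positive semidefinite. With $T=\operatorname{diag}(t_i)$,

$$\Gamma^{\circ s}=\sum_{p=0}^s\binom spT^{s-p}V^{\circ p}T^{s-p}\succeq\tfrac12\operatorname{diag}\big(\mathbb P(\operatorname{Bin}(s,V_{ii})\ge p_0)\big).$$

For $s\ge Cr$, each binomial variable has mean at least $2p_0\ge16$. By Chebyshev's inequality, each probability is at least $1/2$. $\square$

### D.2 Proof of Lemma 5.3

Condition on data and weights $W_1,\dots,W_{k-1}$ satisfying Lemma 5.2 and (R2) in layer $k-1$. Let $U$ have rows $u_i^{k-1}$, and let $\chi$ be as in (T5). For $\varphi\in\{\sigma,\sigma'\}$, the Hermite expansion reads

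$$\mathbb E\,\varphi(Uw)\varphi(Uw)^T=\sum_{s\ge0}\mu_s(\varphi)^2\,\Gamma^{\circ s}.$$

Put $A_\varphi=\mathbb E\,\chi(w)\varphi(Uw)\varphi(Uw)^T$. Lemma 5.2, (5) and (T5) give $A_\sigma\succeq cr^{-3/2}\mathbb I$ and $A_{\sigma'}\succeq cr^{-1/2}\mathbb I$.

Let $w_j$ be the columns of $W_k$, let $n'=\lfloor n_k/2\rfloor$, and define

$$H=\{j\le n':\chi(w_j)=1\},\qquad H'=\{n'<j\le2n':\chi(w_j)=1\}.$$

Apply (T4) with $R=N\tau^2$. By (8), w.h.p. the sums of $\varphi(Uw_j)\varphi(Uw_j)^T$ over $H$ and over $H'$ both lie between $\frac12n'A_\varphi$ and $2n'A_\varphi$, for both choices of $\varphi$.

We have $S_k=\sigma'(UW_k)$ and $F_k=\operatorname{diag}(\|f_{k-1}(x_i)\|)\,\sigma(UW_k)$, so the first two claims follow. We also get $F_HF_H^T\preceq4F_{H'}F_{H'}^T$, which implies the third. $\square$

### D.3 Proof of Lemma 5.4

Choose $k_0<k$ with $n_{k_0}=m$, and condition on the data and $W_1,\dots,W_{k_0}$. If (R2) fails in layer $k_0$, set $E_F=E_S=0$. Assume from now on that it holds.

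*Step 1: the degree.* Let $A=\log(e+y)$ and $q=\lfloor c_1\log N/A\rfloor$, with $c_1\in(0,1)$. For $q\ge1$ we have $\log\binom{m+q}q\le q\log(e+em/q)$, and the right side increases with $q$. Using $1+\log A\le A$,

$$\log\binom{m+q}q\le\frac{c_1\log N}A\log\Big(\frac{eA}{c_1}(e+y)\Big)\le c_1\big(2+\log(1/c_1)\big)\log N.$$

Fix $c_1$ so small that $\binom{m+q}q\le N^{\eta/2}$. Then $cr\le q+1\le r\le Cm$.

*Step 2: reduction to power series tails.* For a unit vector $u\in\mathbb R^m$, define

$$z_{k_0}(u)=u,\qquad z_l(u)=n_l^{-1/2}\sigma(W_l^Tz_{l-1}(u))\quad(k_0<l\le k).$$

Set $\psi_F(u)=z_k(u)$ and $\psi_S(u)=n_k^{-1/2}\sigma'(W_k^Tz_{k-1}(u))$. Each is a square-integrable function of the standard Gaussian vector $W_{k_0+1}^Tu$ and of independent later weights. Expanding in Hermite polynomials of that vector gives, for $\psi\in\{\psi_F,\psi_S\}$,

$$\mathbb E\langle\psi(u),\psi(v)\rangle=\sum_{s\ge0}c_s(\psi)\langle u,v\rangle^s,\qquad c_s(\psi)\ge0,\qquad\sum_sc_s(\psi)\le1.$$

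Consider the vectors $(P(u_i^{k_0}))_{i\le N}$, where $P$ ranges over polynomials of degree at most $q$. They form a subspace of dimension at most $N^{\eta/2}$. Let $Q$ be the projection onto its orthogonal complement. Let $\Psi$ have rows $\psi(u_i^{k_0})$, and let $\Gamma_0$ be the Gram matrix of the $u_i^{k_0}$. Since $Q\Gamma_0^{\circ s}=0$ for $s\le q$,

$$\mathbb E\|Q\Psi\|_F^2=\sum_{s>q}c_s(\psi)\operatorname{tr}(Q\Gamma_0^{\circ s})\le N\sum_{s>q}c_s(\psi).$$

By homogeneity,

$$F_k=\sqrt{D_k/D_{k_0}}\,\operatorname{diag}(\|f_{k_0}(x_i)\|)\,\Psi_F,\qquad S_k=\sqrt{n_k}\,\Psi_S.$$

Define $E_F$ and $E_S$ by the same formulas, with $Q\Psi$ in place of $\Psi$. The rank bounds are then immediate. By (R2), it remains to prove

$$\sum_{s>q}c_s(\psi_S)\le C(q+1)^{-1/2},\qquad\sum_{s>q}c_s(\psi_F)\le C(q+1)^{-3/2}.\tag{13}$$

This is trivial for $q<6$, so let $q\ge6$.

*Step 3: from tails to finite differences.* Put $\vartheta=2/\sqrt{q+1}\le\pi/4$. Take unit vectors $u_-,u_0,u_+$ in one plane, at angles $-\vartheta,0,\vartheta$. Then

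$$\mathbb E\|\psi(u_+)-\psi(u_0)\|^2=\sum_sc_s(\psi)\,(2-2\cos^s\vartheta),$$

$$\mathbb E\|\psi(u_+)-2\psi(u_0)+\psi(u_-)\|^2=\sum_sc_s(\psi)\,\big(6-8\cos^s\vartheta+2\cos^s(2\vartheta)\big).$$

The brackets are nonnegative, being the squared norms of the same differences of the tensors $u^{\otimes s}$. For $s>q$ they are at least $1$, since $\cos^s\vartheta\le e^{-s\vartheta^2/2}\le e^{-2}$. So (13) follows if the first expectation is $O(\vartheta)$ for $\psi_S$ and the second is $O(\vartheta^3)$ for $\psi_F$.

*Step 4: propagating the differences.* Write

$$z_l=z_l(u_0),\qquad h_l=z_l(u_+)-z_l,\qquad\Delta_l=z_l(u_+)-2z_l+z_l(u_-).$$

Initially $\|h_{k_0}\|\le\vartheta$ and $\|\Delta_{k_0}\|\le\vartheta^2$. As $\sigma$ is $1$-Lipschitz, $\mathbb E\|h_l\|^4\le3\,\mathbb E\|h_{l-1}\|^4$. Hence $\mathbb E\|h_l\|^j\le C\vartheta^j$ for $1\le j\le4$.

By Bernstein's inequality, $\|z_l\|\ge\frac12\|z_{l-1}\|$ except with probability $2e^{-cn_l}$. All layers before $k$ have width at least $m$, and $q+1\le Cm$. Therefore

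$$\mathbb P(\|z_l\|<2^{-L})\le Ce^{-cm}\le C\vartheta^2\qquad(k_0\le l<k).$$

Let $w$ be standard Gaussian, let $z\ne0$ and $h$ be fixed vectors, and let $\mathcal E=\{|\langle w,z\rangle|\le|\langle w,h\rangle|\}$. Use polar coordinates in a plane containing $z$ and $h$. On $\mathcal E$, the angle $\phi$ between $z$ and the projection of $w$ satisfies $|\cos\phi|\le\|h\|/\|z\|$. This angle is uniform and independent of the radius, whose second moment is $2$. Hence

$$\mathbb P(\mathcal E)\le\frac{\|h\|}{\|z\|},\qquad\mathbb E\big[\langle w,h\rangle^2\mathbf 1_{\mathcal E}\big]\le\frac{2\|h\|^3}{\|z\|}.\tag{14}$$

For real $a,h$, the inequality $\sigma'(a+h)\ne\sigma'(a)$ forces $|a|\le|h|$. So the first bound in (14) gives

$$\mathbb E\|\psi_S(u_+)-\psi_S(u_0)\|^2\le2^L\,\mathbb E\|h_{k-1}\|+C\vartheta^2\le C\vartheta.$$

For real $a,h,\Delta$ we also have

$$|\sigma(a+h)-2\sigma(a)+\sigma(a-h+\Delta)|\le|\Delta|+|h|\,\mathbf 1\{|a|\le|h|\}.$$

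The second bound in (14) and Cauchy–Schwarz then give, for $k_0\le l<k$,

$$\mathbb E\|\Delta_{l+1}\|^2\le2\,\mathbb E\|\Delta_l\|^2+2^{L+2}\,\mathbb E\|h_l\|^3+2\,\mathbb E\big[\|h_l\|^2\mathbf 1\{\|z_l\|<2^{-L}\}\big]\le2\,\mathbb E\|\Delta_l\|^2+C\vartheta^3.$$

Thus $\mathbb E\|\Delta_k\|^2\le C\vartheta^3$. This proves (13) and the lemma. $\square$
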